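# Fault-Intolerant Planning with Any Class of Plans and Any Number of Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Sequential Fault-Intolerant Process Planning* (SFIPP), a planner picks one of $k$ actions at each of $m$ stages, is rewarded only if no stage fails, and sees where the first failure occurred. We ask what it costs to compete with the best of $N$ given plans, none of which has to be optimal. Earlier regret bounds grow polynomially in $m$ or in $N$. We give an algorithm with regret $\tilde O(\sqrt{kT\ln N})$ after $T$ rounds, however large $m$ is. We also determine the minimax high-probability regret with its leading constant: it is $(1+o(1))\sqrt{(k-1)T\ln N}$ whenever $k\ln N=o(T)$ and $\ln^2T=o(\ln N)$. Independence of the stages is essential. With one hidden coin per round, a planner whose guarantee does not depend on $m$ must fail $k$ times as often as the best plan, and this factor is tight.

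## 1 Introduction

Kaczmarczyk, Choo, Boehmer, Tambe and Xu [KCB+25] introduced SFIPP to model pipelines in which a single fault ruins the outcome. Learning each stage separately is expensive when the pipeline is long. They therefore use *stage types*: stages known to share an optimal action are collapsed and learned together. They show that collapsing helps when the types are right and can cause linear regret when they are wrong.

Collapsing restricts attention to a small class of plans. Any other knowledge about the process, such as a rule book or a family of trained controllers, does the same. This raises a general question. *Given an arbitrary class of $N$ plans, with no promise that it contains the optimal one, how quickly can a planner match its best member?*

Two answers were available. Treating each plan as an arm costs about $\sqrt{NT}$, and estimating every success probability costs about $\sqrt{mkT}$. Both are vacuous for a rich class and a long process. We show that neither cost is necessary.

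### 1.1 Our Contributions

1. We give a short algorithm with expected regret at most $2\sqrt{kT\ln(mN)}$ against any class of $N$ plans (Theorem 3). For stage types it runs in polynomial time and tolerates wrong types.
2. We remove the dependence on the number of stages altogether (Theorem 6).
3. We determine the minimax high-probability regret to first order (Theorem 9). If the best plan of the class succeeds with probability $v$, it is $2\sqrt{(k-1)\,v(1-v)\,T\ln N}$. The lower bound holds even when the class contains the optimal plan, so such a promise does not help in the worst case.
4. For correlated stages, we show that the best competitive ratio attainable independently of $m$ is exactly $k$ (Theorem 13).

**Outline of paper.** Section 2 gives the model and discusses prior work. Sections 3 to 6 prove the four results in order, and Section 7 concludes. Two technical proofs appear in the appendix.

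**Notation.** We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. A function on an ordered set is *unimodal* if all its superlevel sets are intervals. Throughout, $k,N,T\ge2$.

## 2 Formalizing SFIPP with a Class of Plans

An instance is an unknown matrix $\mathbf P\in[0,1]^{m\times k}$. Action $i$ succeeds at stage $s$ with probability $p_{s,i}$, independently of everything else. In each of $T$ rounds, the planner goes through the stages in order until an action fails or all stages are passed.

A *plan* is a vector $\pi\in[k]^m$, and its *value* is $v(\pi)=\prod_sp_{s,\pi_s}$. The planner knows $T$ and a class $\Pi$ of at most $N$ plans, but may play any actions. With $v=\max_{\pi\in\Pi}v(\pi)$, its regret is the random variable
$$R=Tv-\#\{\text{successful rounds}\}.$$
If $\Pi$ contains an optimal plan, $\mathbb E[R]$ is the regret studied in [KCB+25].

A *visit* is a pair of a round and a stage reached in that round. In a sum over visits, $s$ denotes the stage of the visit and $F$ indicates that the planner's action failed. For a fixed plan $\pi$, let
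$$f_s=1-p_{s,\pi_s},\qquad \tau_s=\prod_{j>s}p_{j,\pi_j}.$$
Thus $v(\pi)=\tau_0\le\tau_1\le\dots\le\tau_m=1$.

**Lemma 1.** *Fix a set of rounds, and let $Y_s$ of them pass the first $s$ stages. For $0\le r\le m$, summing over the visits of these rounds,*
$$\tau_rY_r-Y_m=\sum_{\text{visits with }s>r}\tau_s(F-f_s).$$

*Proof.* Stage $s$ has $Y_{s-1}$ visits and $Y_{s-1}-Y_s$ failures. It contributes $\tau_s((1-f_s)Y_{s-1}-Y_s)=\tau_{s-1}Y_{s-1}-\tau_sY_s$. These terms telescope. ∎

For $r=0$ this expresses the regret against $\pi$. The weights $\tau_s$ are unknown and depend on $\pi$, and they cannot be dropped.

**Example 2.** Let $f_s=1/m$ for all $s$, so that $v(\pi)\approx1/e$. A planner that always passes $m-1$ stages and fails the last one has $\sum(F-f_s)=0$, yet it never succeeds.

### 2.1 Connections to Prior Work

**SFIPP and cascading bandits.** With a minimax-optimal bandit at each stage, the bound of [KCB+25] is $O(m\sqrt{kT})$. SFIPP is a combinatorial cascading bandit in the sense of Kveton et al. [KWAS15]. Variance-aware methods for such bandits [VSSS22, LZW+22] have leading term $\tilde O(\sqrt{mkT})$. To our knowledge, no earlier bound for arbitrary $\Pi$ is subpolynomial in both $m$ and $N$.

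**Agnostic reinforcement learning.** Lemma 1 is a form of the performance difference lemma [KL02]. In general Markov decision processes, competing with a class of $N$ policies can require polynomially many episodes in $N$ [JLR+23]. Fault-intolerant processes escape this obstacle.

**Bandits with expert advice.** Treating each visit as a step of Exp4 [ACFS02] gives a bound that grows with $\sqrt{mT}$. Allen-Zhu, Bubeck and Li [ABL18] replaced the number of steps by the total loss. That controls the unweighted sum $\sum(F-f_s)$, which suffices if $\pi$ is optimal at every stage but not in Example 2. Our Lemma 4 is a weighted bound of this kind with a sharp constant. Discarding actions of small weight goes back to [AAGO06], and experts with their own stakes come from [FSSW97, BM07].

**Sharp constants.** With full information, the leading constant for expert advice is classical [CFH+97]. Our lower bound combines a trade-off between exploring and missing a better arm, as in [Lat15], with a soft-covering argument in the style of [Cuf15].

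## 3 SFIPP with an Arbitrary Class of Plans

We begin with a bound in which $m$ appears only under a logarithm.

**Theorem 3.** *Let $\nu$ be a distribution on plans and let $0<\gamma\le1/(2k)$. There is an algorithm whose expected regret against every plan $\pi$ is at most*
$$\frac{\ln(m/\nu(\pi))}{\gamma}+k\gamma T.$$
*In particular, $\mathbb E[R]\le2\sqrt{kT\ln(mN)}$ is attainable for every class $\Pi$.*

All our algorithms for independent stages use one subroutine. It maintains finitely many *bettors* $b$, whose wealths $w_b$ initially sum to one.

**Algorithm 1: Wager**, with parameter $\theta\in(0,1]$. At each visit that it serves:

1. Receive a *rate* $\gamma>0$ with $k\gamma\le\min\{\theta,1/2\}$. Each bettor names an action $i_b$ and a *stake* $\sigma_b\in[0,\gamma]$. All of these may depend on the past.
2. If all stakes are zero, play any action and stop. Otherwise set
$$q_i=\frac{\sum_{b:\,i_b=i}w_b\sigma_b}{\sum_bw_b\sigma_b},\qquad \phi_i=q_i\Big(1-\frac{\gamma}{q_i}\Big)^{(1+\theta)/2},\qquad Z=\sum_i\phi_i,$$
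with $\phi_i=0$ whenever $q_i\le\gamma$.
3. Play action $a$ with probability $\phi_a/Z$.
4. If $a$ fails, multiply each $w_b$ by $z_b^{\rho_b}$, where
$$z_b=\frac{1-\mathbb 1[i_b=a]\,\gamma/q_a}{1-\gamma},\qquad \rho_b=\frac{Z\sigma_b}{\gamma}.$$

Since $(q_i-\gamma)_+\le\phi_i\le q_i$, we have $1-k\gamma\le Z\le1$. Hence the algorithm is well defined and $\rho_b\in[0,1]$.

**Lemma 4.** *Let $K=\min\{k,\,k-1+3\theta\}$. Fix a bettor with initial wealth $w^0>0$. At each visit, let $\sigma$ be its stake and $f$ the failure probability of the action it names. Define*
$$\Xi=\sum\sigma(F-f)-K\sum\gamma\sigma F-\ln(1/w^0),$$
*summing over the visits served. Then $\mathbb E[e^{\theta\Xi}]\le1$. Consequently $\mathbb E[\Xi]\le0$, and $\Xi\le\ln(1/\delta)/\theta$ with probability at least $1-\delta$.*

*Proof.* *Total wealth never increases.* By concavity, $z^\rho\le1+\rho(z-1)$. Moreover, $\sum_bw_b\rho_b(z_b-1)$ is a multiple of
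$$\sum_iq_i\,\frac{1-\mathbb 1[i=a]\gamma/q_a}{1-\gamma}-1=0.$$

*Gains.* At a visit, the bettor's log-wealth changes by $-\rho F\ln(1-\gamma)-X$. Here $X=\rho\mu$ if its action is played and fails, and $X=0$ otherwise, where $q=q_{i_b}$ and $\mu=-\ln(1-\gamma/q)$. We claim that
$$-\rho\ln(1-\gamma)\ \ge\ \sigma Z(1+\gamma/2)\ \ge\ \sigma(1-K\gamma).\tag{1}$$
For $\theta\ge1/3$, this follows from $Z\ge1-k\gamma$. For $\theta<1/3$, take an action with $q_i\ge1/k$, so that $\gamma/q_i\le\theta$. The inequality $(1-u)^\alpha\ge1-\alpha u/(1-u)$ gives
$$\phi_i\ge q_i-\frac{(1+\theta)\gamma}{2(1-\theta)}\ge q_i-(\tfrac12+2\theta)\gamma.$$
Hence $Z\ge1-(k-\frac12+2\theta)\gamma$. Adding $Z\gamma/2\ge(1-\theta)\gamma/2$ proves (1).

*Losses.* If $q\le\gamma$, then $X=0$. Otherwise, convexity of $\sinh$ on $[0,\infty)$ gives
$$\phi_{i_b}(e^{\theta\mu}-1)=2qe^{-\mu/2}\sinh(\theta\mu/2)\le\theta q(1-e^{-\mu})=\theta\gamma.$$
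Conditionally on the past, we therefore have
$$\mathbb E[e^{\theta X}]\le1+\frac{\phi_{i_b}}{Z}\,f\rho\,(e^{\theta\mu}-1)\le e^{\theta\sigma f}.$$
So $\exp(\theta\sum(X-\sigma f))$ is a supermartingale. The bettor's final wealth is at most one, so (1) gives $\Xi\le\sum(X-\sigma f)$. The two consequences follow from the inequalities of Jensen and Markov. ∎

The unknown weights $\tau_s$ are nondecreasing, so they are a mixture of step functions. It is therefore enough to have one bettor for each plan and each position of the step.

*Proof of Theorem 3.* Run Wager at all visits, with $\theta=1$ and rate $\gamma$. For each plan $\pi$ and each $r\in[m]$, bettor $(\pi,r)$ starts with wealth $\nu(\pi)/m$, names $\pi_s$, and stakes $\gamma\mathbb 1[s\ge r]$. There are at most $T$ failures, so Lemma 4 gives
$$\mathbb E\sum_{\text{visits with }s\ge r}(F-f_s)\le\frac{\ln(m/\nu(\pi))}{\gamma}+k\gamma T.$$
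Average these inequalities with weight $\tau_1$ for $r=1$ and $\tau_r-\tau_{r-1}$ for $r\ge2$. The weights sum to one, and by Lemma 1 the left side becomes the expected regret.

For the last claim, take $\nu$ uniform on $\Pi$ and $\gamma=\sqrt{\ln(mN)/(kT)}$. If this exceeds $1/(2k)$, the claimed bound exceeds $T$. ∎

This gives a form of collapsing that survives wrong types.

**Corollary 5.** *Partition $m\ge2$ stages into $\ell$ types and fix $0<\gamma\le1/(2k)$. Suppose an optimal plan differs in $d$ stages from some plan that is constant on each type. A polynomial-time algorithm that does not know $d$ has expected regret at most*
$$\frac{\ell\ln k+(d+1)\ln(4mk)}{\gamma}+k\gamma T$$
*against the optimal plan.*

*Proof.* Let $\nu$ draw a uniform action for each type, and then redraw each stage's action uniformly with probability $1/m$. The optimal plan has probability at least $k^{-\ell}(mk)^{-d}/4$, so Theorem 3 gives the bound.

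The wealth of $(\pi,r)$ always has the form $\frac{\nu(\pi)}m\prod_{s\ge r}\beta_{s,\pi_s}$. Sums of such terms over $\pi$ factor over the types and, given a type's action, over its stages. Hence $q$ is computable in polynomial time. ∎

## 4 Removing the Number of Stages

**Theorem 6.** *For every $m$ and every class $\Pi$, there is an algorithm such that, with probability at least $1-1/T$,*
$$R=O\big(\sqrt{kT\ln(NT)}+\sqrt T\ln T\big).$$
*The implied constant is absolute.*

The term $\ln m$ in Theorem 3 pays for the position of the step. We will group the stages into at most $2T+1$ blocks and allow steps only between blocks. Rounding $\tau$ inside a block is harmless if the planner rarely fails there. We arrange this by finding, for each block of several stages, actions that are almost safe on it.

Let $B=\lceil\sqrt T\rceil$. The visits of each stage are of three kinds.

- Its first $B$ visits are *trial visits*. One copy of Wager serves the trial visits of all stages. It uses $\theta=1$ and rate $1/(2k)$, and has one bettor per plan, with equal initial wealths and stakes $1/(2k)$.
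- Its next $B$ visits are *replay visits*. Visit $B+j$ repeats the action of visit $j$.
- All later visits are *regular*.

A stage is *settled* once it has had $2B$ visits. The settled stages always form a prefix. A settled stage is *marked* if one of its replay visits failed. Its *label* is twice the number of marked stages before it, plus one if it is itself marked. Labels lie in $\{0,\dots,2T\}$ and never change.

A *block* is the set of settled stages with a given label. Each marked stage is a block by itself, and we call the other blocks *clean*. Let $\Lambda_s$ be the sum of the failure probabilities of the actions played in the trial visits of stage $s$.

For the upper bounds here and in Section 5, let $\pi$ be a best plan of $\Pi$ and put $\delta=1/(8T)$. We assume $v\ge1/T$, since otherwise $R\le1$.

**Lemma 7.** *However the regular visits are served, both of the following hold with probability at least $1-4\delta$.*

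*(i) Trial and replay visits cause $O(\sqrt T\ln T+k\ln(NT))$ failures in total.*

*(ii) Every clean block $C$ satisfies $\sum_{s\in C}\Lambda_s\le2\ln(1/\delta)$.*

The proof is in Appendix A. The replay is needed because trial actions are adaptive: a stretch of stages without trial failures need not be safe. Regular visits are served as follows.

**Algorithm 2: BlockWager**, with an integer $J\ge1$, a number $0<\eta\le1/(2kJ)$, and *caps* $c_s\in[1/J,1]$. Run Wager with $\theta=1/J$ and rate $\eta c_s$ at stage $s$. There are two groups of bettors, each sharing half of the wealth equally.

1. There is a bettor for each plan $\pi'\in\Pi$ and each unimodal function $G:\{0,\dots,2T\}\to\{0,\frac1J,\dots,1\}$. At a stage $s$ with label $b$, it names $\pi'_s$ and stakes $\eta\min\{G(b),c_s\}$.
2. There is a *guard* for each label. At the $j$-th visit of a stage, it names the action of that stage's trial visit congruent to $j$ modulo $B$. It stakes $\eta c_s$ on its own block and zero elsewhere.

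**Lemma 8.** *Suppose BlockWager serves some regular visits, with parameters fixed when it starts. Outside an event of probability $\delta$, Lemma 7(ii) implies the following. For every unimodal $g:[m]\to[0,1]$ with $c_s\ge\min\{1,g_s+1/J\}$ for all $s$,*
$$\sum g_s(F-f_s)\le\frac{\ln N}{\eta}+K\eta\sum c_sg_sF+O_J\big((\sqrt T+1/\eta)\ln T\big).$$
*The sums range over the visits served, and $K=\min\{k,k-1+3/J\}$.*

*Proof.* A function $G$ is determined by $J$ intervals, so there are at most $(2T+2)^{2J}$ of them. Apply Lemma 4 with a union bound over the guards and all bettors with plan $\pi$. Apart from $\ln N$, the resulting logarithmic terms are $O_J(\ln T)$.

First consider a clean block with $D$ failures at the visits served. Its guard repeats each trial visit at most $B$ times. By Lemma 7(ii), the failure probabilities of its actions on the block sum to $O(\sqrt T\ln T)$. Its stakes there lie in $[\eta/J,\eta]$, and $K\gamma\le1/2$. Therefore
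$$\frac{\eta D}{2J}\le O(\eta\sqrt T\ln T)+O_J(\ln T).$$
So every clean block has at most $D^*=O_J((\sqrt T+1/\eta)\ln T)$ such failures.

Now fix $g$, and let $\bar g(b)$ be its minimum on the final block with label $b$. This function is unimodal on the labels in use, and we extend it unimodally to all labels. For uniform $u\in[0,1)$, the functions $G_u=\lfloor J\bar g+u\rfloor/J$ are unimodal and average to $\bar g$. By the assumption on the caps, their stakes are never truncated. Averaging their inequalities gives
$$\sum\bar g\,(F-f_s)\le\frac{\ln N+O_J(\ln T)}{\eta}+K\eta\sum c_sg_sF.$$
Replacing $\bar g$ by $g_s$ increases the left side by at most $\sum(g_s-\bar g)F$. Only clean blocks contribute to this sum. The oscillations of $g$ on disjoint intervals add up to at most two, so the sum is at most $2D^*$. ∎

*Proof of Theorem 6.* Let $\eta=\sqrt{\ln(NT)/(kT)}$. If $\eta>1/(2k)$, the bound is trivial. Otherwise serve all regular visits by BlockWager with $J=1$ and $c_s=1$. Apply Lemma 1 with $r=0$. Bound the regular visits by Lemma 8 with $g=\tau$, and the other visits by Lemma 7(i). ∎

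## 5 The Exact Minimax Regret

Let $\mathcal R(k,N,T)$ be the infimum of all $x$ with the following property: for every $m$ and every class of at most $N$ plans, some algorithm has $\Pr[R>x]\le1/T$ on every instance. In this section, limits refer to any sequence of parameters with
$$k\ln N=o(T)\qquad\text{and}\qquad\ln^2T=o(\ln N).\tag{2}$$
The number of actions may be fixed or growing. We write $U=\sqrt{(k-1)T\ln N}$, so $U=o(T)$.

**Theorem 9.** *Under (2), $\mathcal R(k,N,T)=(1+o(1))\sqrt{(k-1)T\ln N}$.*

The theorem follows from two bounds that match at every value $v$. The worst case is $v=1/2$.

**Lemma 10.** *There is an algorithm, not given $v$, such that $R\le\big(2\sqrt{v(1-v)}+o(1)\big)U$ with probability at least $1-1/T$, uniformly over $m$, $\Pi$ and $\mathbf P$.*

**Lemma 11.** *Fix $v\in(0,1)$ and $\varepsilon=1/J$ with an integer $J\ge10$. Eventually there is a class $\Pi$ of at most $N$ plans, with $m=T^5$, for which the following holds. Every algorithm has an instance whose optimal plan lies in $\Pi$ and has value $v+o(1)$, and on which*
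$$\Pr\big[R\ge(2-4\varepsilon)\sqrt{v(1-v)}\,U\big]\ge\varepsilon/8.$$

### 5.1 The Upper Bound

A failure at stage $s$ costs only $\tau_s$, so the rate at that stage should be proportional to $\tau_s$. We estimate these weights in a pilot phase. Fix a small $\varepsilon=1/J$.

**Algorithm 3: PilotThenWager.** Trial and replay visits are handled as in Section 4 throughout. Regular visits are served as follows.

1. In the first $T_0=\lceil\varepsilon T\rceil$ rounds, use BlockWager with integer parameter $1$, all caps $1$, and $\eta_0=\sqrt{\ln N/(kT_0)}$.
2. Let $\hat y_s$ be the fraction of these rounds that passed stage $s$, and let $\hat v=\hat y_m$. With $\xi=3\sqrt{k\ln N/T_0}$, set
$$c_s=\min\Big\{1,\frac{\hat v+\xi}{\hat y_s}+\varepsilon\Big\},\qquad V=\hat v(1-\hat v)+\sqrt\varepsilon,\qquad\eta=\sqrt{\frac{\ln N}{(k-1)TV}}.$$
Here $c_s=1$ if $\hat y_s=0$.
3. In the remaining $T_1=T-T_0$ rounds, use a fresh BlockWager with parameters $J,\eta,c$.
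4. A stage that fails $\lceil\varepsilon T\rceil$ times in this second phase is *retired*. From then on, its regular visits are served by its own copy of Wager. That copy has $\theta=1$, one bettor per action with equal wealths, and rate and stakes $\sqrt{\ln T/(kT)}$.

By (2), all these rates are eventually admissible.

*Proof of Lemma 10.* We prove $R\le(2\sqrt{v(1-v)}+O(\varepsilon^{1/4})+o(1))U$. Letting $\varepsilon$ tend to zero slowly then gives the lemma.

By (2), the failures in Lemma 7(i) and the error terms in Lemma 8 are $o(U)$. At most $J$ stages retire. Apply Lemma 4 to the $k$ bettors of each of their copies, indexed by order of retirement. With probability at least $1-\delta$, each copy has $\sum(F-f_s)\le O_J(\sqrt{kT\ln T})=o(U)$. We assume all these events, which fail with total probability at most $7\delta<1/T$.

*The pilot.* Lemmas 7 and 8 give $\sum g_s(F-f_s)\le\xi T_0$ over the pilot, for every unimodal $g:[m]\to[0,1]$. Let $h_s=\prod_{j\le s}p_{j,\pi_j}$, so that $h_s\tau_s=v$. Apply Lemma 1 once with $r=s$, and once with $r=0$ to the process truncated after stage $s$. Both weight functions are unimodal, so
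$$\tau_s\hat y_s\le\hat v+\xi,\qquad\hat y_s\ge h_s-\xi.\tag{3}$$
In particular $c_s\ge\min\{1,\tau_s+\varepsilon\}$. The pilot's regret is $T_0(v-\hat v)\le\xi T_0=O(\sqrt\varepsilon)U$.

*The second phase.* Let $Y_s$ now count the rounds of the second phase only. Let $D_s$ be the number of failures at stage $s$ among the visits served by its BlockWager, and put $W=\frac1T\sum_sc_s\tau_sD_s\le1$. Note that $\ln N/\eta=U\sqrt V$ and $(k-1)\eta T=U/\sqrt V$. Lemmas 1 and 8, with $g_s=\tau_s\mathbb 1[s>r]$, give for every $r$
$$\tau_rY_r-Y_m\le\Big(\sqrt V+(1+3\varepsilon)\frac{W}{\sqrt V}+o(1)\Big)U=o(T).\tag{4}$$
For $r=0$, the left side is the regret of this phase.

If $Y_m\ge T_1v$, we are done. If $\hat v\ge v+\varepsilon^2$, then $R\le-\varepsilon^2T_0+o(T)<0$. So assume that neither holds. Then $|\hat v-v|\le\varepsilon^2$ eventually. We claim that
$$W\le v(1-v)+\sqrt\varepsilon.\tag{5}$$

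Put $y_s=Y_s/T_1$ and $d_s=D_s/T_1$. By retirement, $d_s\le\min\{y_{s-1}-y_s,\,2\varepsilon\}$. By (4), we have $y_m\ge v-\varepsilon$ and $\tau_s\le\psi(y_s)$, where $\psi(y)=1$ for $y\le v+\varepsilon$ and $\psi(y)=(v+\varepsilon)/y$ otherwise.

The intervals $[y_s,y_s+d_s]$ lie in $[v-\varepsilon,1]$ and have disjoint interiors. For $y$ in the $s$-th interval, $\psi(y_s)\le\psi(y-2\varepsilon)$. Hence
$$\sum_s\tau_s^jd_s\le\int_{v-3\varepsilon}^1\psi(y)^j\,dy\qquad(j=1,2).$$

- If $v<\varepsilon$, the case $j=1$ gives $W\le4\varepsilon+2\varepsilon\ln(1/\varepsilon)$.
- If $v\ge\varepsilon$, then $h_s\ge\varepsilon$. Since $\xi=o(1)$, (3) gives $c_s\le\frac{v+\varepsilon^2+\xi}{h_s-\xi}+\varepsilon\le\tau_s+3\varepsilon$. The integral for $j=2$ is at most $v(1-v)+5\varepsilon$, so $W\le v(1-v)+8\varepsilon$.

This proves (5) for small $\varepsilon$. Since $V$ is within $\varepsilon^2$ of the right side of (5), we get $W\le(1+\varepsilon)V$. By (4), the second phase has regret at most $((2+O(\varepsilon))\sqrt V+o(1))U$. Finally, $\sqrt V\le\sqrt{v(1-v)}+2\varepsilon^{1/4}$. ∎

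### 5.2 The Lower Bound

In the hard class, one action is the default, and a hidden plan improves on it at a small fraction of the stages. Sparser improvements are worth less and cost more to find. Whatever the planner spends on searching, some hidden plan is just too sparse to be found. The planner then pays for both the search and the missed improvement.

Let $m=T^5$, $f=1-v^{1/m}$, $\lambda=T^{-4}$ and $\Gamma=\sqrt{v(1-v)}\,U$. In the *base instance* $\mathbf P^0$, action $1$ fails with probability $f$ at each stage, and every other action fails with probability $\lambda$. Eventually $f<\lambda$, so the all-ones plan is optimal. It has value $v$ and weights $\tau_s=(1-f)^{m-s}$, with $f\sum_{s=1}^m\tau_s=1-v$.

For $j\in[3J]$, put
$$\kappa_j=\frac{(1-\varepsilon)\ln N}{j\varepsilon\Gamma},\qquad\text{so that}\qquad(k-1)\kappa_j=\Theta\Big(\sqrt{k\ln N/T}\Big)=o(1).$$
Let $\nu_j$ be the distribution on plans $x$ with independent coordinates and $\Pr[x_s=a]=\kappa_j\tau_s$ for each $a\ge2$. In the instance $\mathbf P^{j,x}$, action $1$ is unchanged. An action $a\ge2$ never fails at stage $s$ if $x_s=a$, and otherwise fails with probability $\lambda/(1-\kappa_j\tau_s)$. Thus $x$ is the optimal plan.

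A *probe* is a visit with an action other than $1$. Given a transcript of actions and outcomes, let $n_s$ be the number of probes at stage $s$, and let
$$Q=\sum_{\text{failed probes}}\tau_s.$$
Call the transcript *typical* if no stage has two failed probes and $\lambda\sum_sn_s\le T^2$. Let $L_{j,x}$ be its likelihood under $\mathbf P^{j,x}$ divided by its likelihood under $\mathbf P^0$. This ratio does not depend on the algorithm.

**Lemma 12.** *Uniformly over $j$ and over typical transcripts with $Q\le j\varepsilon\Gamma$, we eventually have*
$$\mathbb E_{x\sim\nu_j}[L_{j,x}]=1+o(1),\qquad\mathbb E_{x\sim\nu_j}[L_{j,x}^2]\le N^{1-\varepsilon/2}.$$

The proof is in Appendix A.

*Proof of Lemma 11.* *The class.* Let $\Pi_j$ be a list of $N'=\lfloor(N-1)/(3J)\rfloor$ independent samples from $\nu_j$. Let $\Pi$ consist of these lists and the all-ones plan.

The average of $N'$ independent copies of a nonnegative variable $L$ is below $\mathbb EL-t$ with probability at most $\exp(-N't^2/(2\mathbb EL^2))$. This is the Chernoff argument with $e^{-z}\le1-z+z^2/2$. There are at most $(k^m(m+1))^T=\exp(N^{o(1)})$ transcripts. So by Lemma 12 and a union bound, with probability $1-o(1)$,
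$$\frac1{N'}\sum_{x\in\Pi_j}L_{j,x}\ge\frac12\quad\text{for all }j\text{ and all typical transcripts with }Q\le j\varepsilon\Gamma.\tag{6}$$

Let $|x|$ count the stages with $x_s\ne1$. Its mean under $\nu_j$ is $(k-1)\kappa_j(1-v)/f=\Omega(T^4)$. Since $\ln N\le T$, with probability $1-o(1)$ every sampled plan has $|x|$ within a factor $1\pm\varepsilon$ of this mean. Fix a class with this property and (6).

In $\mathbf P^{j,x}$, the plan $x\in\Pi_j$ has value $v_x=v(1-f)^{-|x|}=v+o(1)$, and
$$T(v_x-v)\ge Tvf|x|\ge\frac{(1-\varepsilon)^2}{j\varepsilon}\,\Gamma.\tag{7}$$

*The base instance.* Run any algorithm on $\mathbf P^0$. There are at most $T$ failures, so $\mathbb E[\lambda\sum_sn_s]\le T$. At most $T^2$ probes take place at stages that already had a failed probe, and each fails with probability $\lambda$. Hence the transcript is typical with probability $1-o(1)$.

By Lemma 1,
$$Tv-Y_m=Q-f\sum_{\text{probes}}\tau_s+\sum_{\text{other visits}}\tau_s(F-f).$$
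The subtracted term has mean at most $fT/\lambda\le\ln(1/v)$. The last sum is a martingale whose variance is at most the expected number of failures, hence at most $T$. Since $\Gamma/\sqrt T\to\infty$, the event
$$E=\{\text{the transcript is typical and }Tv-Y_m\ge Q-\varepsilon\Gamma\}$$
has probability $1-o(1)$.

*Choosing the instance.* Cover $E$ by the events $E\cap\{Q>3\Gamma\}$ and
$$E_j=E\cap\{(j-1)\varepsilon\Gamma\le Q\le j\varepsilon\Gamma\},\qquad j\in[3J].$$
One of these $3J+1$ events has probability at least $\varepsilon/4$. If it is the first, then $\mathbf P^0$ is the required instance.

Otherwise, by (6), some $x\in\Pi_j$ gives $E_j$ probability at least $\varepsilon/8$ under $\mathbf P^{j,x}$. On $E_j$, (7) and the AM–GM inequality give
$$R=T(v_x-v)+(Tv-Y_m)\ge\Big(\frac{(1-\varepsilon)^2}{j\varepsilon}+j\varepsilon-2\varepsilon\Big)\Gamma\ge(2-4\varepsilon)\Gamma.\qquad∎$$

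On these instances, Lemma 1 writes $R$ as a nonnegative variable plus a martingale of variance at most $T$. Together with Lemma 10, this shows that the minimax *expected* regret is $\Theta(U)$ under (2).

## 6 SFIPP with Correlated Stages

We finally drop independence. Each round now has a hidden binary matrix that records which actions would succeed at which stages. The feedback is unchanged.

**Theorem 13.** *Fix $k$ and $\varepsilon\in(0,1)$.*

*(a) For any class $\Pi$ and any sequence of matrices, a deterministic algorithm fails at most $\frac{k}{1-\varepsilon}M^*+\frac{k\ln N}{\varepsilon}$ times, where $M^*$ is the number of rounds in which the best plan of $\Pi$ fails.*

*(b) There is $c>0$ such that, for all large $m$, some class of at most $k^{1+\lceil\log_2m\rceil}$ plans has the following property. For every algorithm and every $T\le cm$, there is a mixture of two SFIPP instances, drawn afresh in each round, on which a plan of the class succeeds with probability at least $1-1/k$, while the algorithm has at most $\varepsilon T$ expected successes.*

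Thus no ratio below $k$ is attainable with an additive term $o(m)$. Part (a) is the weighted majority argument for bandit feedback [LW94, AL99], included to show that (b) is tight.

*Proof.* (a) Give each plan weight one, and at each stage play the action with the largest total weight. After a failure, multiply by $1-\varepsilon$ the weight of each plan that uses the failed action at that stage. The total weight shrinks by a factor of at most $1-\varepsilon/k$, and a plan is penalized only in rounds in which it fails. After $M$ failures, $(1-\varepsilon)^{M^*}\le N(1-\varepsilon/k)^M$. Taking logarithms gives the claim.

(b) Identify the actions with $\mathbb Z_k$, and give the stages distinct binary strings $b(s)$ of length $\lceil\log_2m\rceil$. The class consists of the plans $x_s=u_0+\sum_ju_jb_j(s)$ with $u_j\in\mathbb Z_k$. For uniform $u$, the coordinates of $x$ are uniform and pairwise independent.

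Let $\lambda=\ln(2/\varepsilon)/m$. The mixture associated with $x$ is as follows.

- With probability $1-1/k$, action $x_s$ never fails, and each other action fails with probability $k\lambda/(k-1)$.
- With probability $1/k$, action $x_s$ fails with probability $k\lambda$, and the other actions never fail.

Clearly $x$ succeeds with probability at least $1-1/k$. We compare with the reference instance in which every action fails with probability $\lambda$. There, every round succeeds with probability at most $\varepsilon/2$. Implied constants below depend on $k$ and $\varepsilon$.

Fix the plan $a$ played in a round, and let $\Delta_s=|\{j\le s:a_j=x_j\}|-s/k$. Let $S_0(s)$, $S_1(s)$ and $S_2(s)$ be the probabilities of passing $s$ stages in the reference instance and in the two components. Expanding logarithms gives
$$\ln\frac{S_1(s)}{S_0(s)}=\frac{k\lambda}{k-1}\Delta_s+O(1/m),\qquad\ln\frac{S_2(s)}{S_0(s)}=-k\lambda\Delta_s+O(1/m).$$
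Under the mixture, the first failure occurs at stage $s+1$ with probability $\lambda S_2(s)$ if $a_{s+1}=x_{s+1}$, and $\lambda S_1(s)$ otherwise. The reference probability is $\lambda S_0(s)$. The probability of success is an average of $S_1(m)$ and $S_2(m)$.

So the likelihood ratio $L$ of each outcome satisfies $|\ln L|=O((|\Delta_s|+1)/m)=O(1)$, where $s$ is the number of stages passed. The Kullback–Leibler divergence of the reference feedback from the mixture's feedback is
$$\mathbb E_0[L-1-\ln L]=O(\mathbb E_0[\ln^2L]).$$
Pairwise independence gives $\mathbb E_x[\Delta_s^2]\le m$, so this divergence averages to $O(1/m)$ over $x$, for every $a$.

By the chain rule and Pinsker's inequality, some $x$ makes the two transcript distributions $O(\sqrt{T/m})$-close in total variation. For small $c$ this distance is at most $\varepsilon/2$, which proves the claim. ∎

## 7 Conclusions

With independent stages, a planner can match the best of any $N$ plans at a cost that is logarithmic in $N$ and independent of the length of the process. The class does not have to be correct.

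Three questions remain. First, our exact constant concerns high-probability regret, and its lower bound uses very long processes. We have not determined the constant for expected regret or for short processes. Second, our general algorithms enumerate $\Pi$, and it would be useful to replace this by an optimization oracle. Third, the best rate in Corollary 5 requires tuning $\gamma$ to the number of wrongly typed stages, and we do not know whether this tuning can be avoided.

## Appendix A: Deferred Proofs

*Proof of Lemma 7.* (i) Let $F_1$ and $F_2$ count the failures at trial visits and replay visits. We have $\sum_sf_s\le\ln(1/v)\le\ln T$. Lemma 4 therefore gives, with probability at least $1-\delta$,
$$F_1\le2B\ln T+4k\ln(N/\delta).$$
A Bernoulli variable $F$ with mean $p$ satisfies $\mathbb E[e^{p/2-F}]\le1$ and $\mathbb E[e^{F-2p}]\le1$. Use the first inequality along the trial visits and the second along the replay visits, and apply Markov's inequality to the resulting supermartingales. With probability at least $1-2\delta$,
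$$\sum_s\Lambda_s\le2F_1+2\ln(1/\delta),\qquad F_2\le2\sum_s\Lambda_s+\ln(1/\delta).$$

(ii) Draw independent uniform variables $u_{s,j}\in[0,1]$ in advance. The $j$-th visit of stage $s$, with action $a$, fails if $u_{s,j}>p_{s,a}$. Let $\mathcal G_s$ be generated by the algorithm's coins, the variables of all non-replay visits, and the replay variables of stages $1,\dots,s$.

Until stage $s$ completes its trial visits, no stage $s'\ge s$ has a replay visit. Hence $\mathcal G_{s-1}$ determines whether stage $s$ completes its trial visits and which actions they use.

Call $s$ *flagged* if it does not complete its trial visits, or if one of its $B$ replays would fail according to the drawn variables. Then
$$\Pr[s\text{ is not flagged}\mid\mathcal G_{s-1}]\le e^{-\Lambda_s}.$$
Let $s_i$ be the $i$-th flagged stage, with $s_0=0$. This is a stopping time. From $s_i$ onward, the process
$$\mathbb 1[\text{no stage in }(s_i,s]\text{ is flagged}]\cdot\exp\Big(\sum_{s_i<j\le s}\Lambda_j\Big)$$
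is a nonnegative supermartingale that starts at one. By Ville's inequality and a union bound, with probability at least $1-\delta$, it stays below $(T+1)/\delta$ for all $0\le i\le T$.

The settled stages form a prefix, and a settled stage is flagged exactly when it is marked. So each clean block is a run of unflagged stages starting immediately after some $s_i$ with $i\le T$. Its sum is at most $\ln((T+1)/\delta)\le2\ln(1/\delta)$. ∎

*Proof of Lemma 12.* Fix the transcript. The ratio $L_{j,x}$ is a product of independent factors $L_s(x_s)$, one for each stage. Write $\alpha=\kappa_j\tau_s$.

A successful probe of action $a$ contributes $1/(1-\lambda)$ if $x_s=a$, and $(1-\lambda/(1-\alpha))/(1-\lambda)$ otherwise. This contribution has mean exactly one and is always $1+O(\lambda)$.

Suppose stage $s$ has no failed probe. Expand the product of its $n_s\le T$ contributions around one. The linear terms have mean zero, so $\mathbb E[L_s]$ and $\mathbb E[L_s^2]$ are both $1+O(\lambda^2n_s^2)$. On a typical transcript,
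$$\sum_s\lambda^2n_s^2\le\lambda T\cdot\lambda\sum_sn_s\le1/T.$$

Each of the remaining stages, of which there are at most $T$, has exactly one failed probe. If its action is $a$, that probe contributes $\mathbb 1[x_s\ne a]/(1-\alpha)$, which has mean one and second moment $1/(1-\alpha)$. The successful probes of the stage contribute a factor $1+O(\lambda T)$.

Multiplying over the stages and using $\lambda T^2=o(1)$, we obtain $\mathbb E[L_{j,x}]=1+o(1)$ and
$$\mathbb E[L_{j,x}^2]\le(1+o(1))\prod_{\text{failed probes}}\frac1{1-\kappa_j\tau_s}\le(1+o(1))\exp\Big(\frac{\kappa_jQ}{1-\kappa_j}\Big).$$
Since $\kappa_jQ\le(1-\varepsilon)\ln N$ and $\kappa_j=o(1)$, this is eventually at most $N^{1-\varepsilon/2}$. ∎
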